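\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\rf}{\sqsubseteq}
\newcommand{\so}{\preccurlyeq}
\newcommand{\sk}{\trianglelefteq}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tick}{\mathsf{Tick}}
\newcommand{\Flag}{\mathsf{Flag}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\no}{\mathsf{no}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\title{A Rice theorem for compositional security\\ of finite-state programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

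\begin{abstract}
Secure refinement compares probabilistic programs by what they leak. It is preserved by contexts, even those containing collateral secrets, and Bordenabe, McIver, Morgan and Rabehaja raised the prospect of checking it automatically. We determine exactly what else a compositional checker must accept if it accepts every refinement.

Our programs are finite-state, with rational probabilities, local variables, visible control flow and almost surely terminating loops. Call a preorder on them a \emph{security order} if it contains secure refinement and is preserved by contexts. We prove that there is a least recursively enumerable security order, describe it explicitly, and show that it is decidable. It records only which possibilities an observation rules out with certainty, how often that happens, and the linear span of the corresponding likelihoods.

In particular, every recursively enumerable security order equates a leak that is correct $51\%$ of the time with one that is correct $99\%$ of the time. Hence for these programs there is no sound and complete effective proof system for the compositional closure of Shannon leakage, of min-entropy leakage, or of any other measure that respects refinement and distinguishes two such leaks.

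\medskip\noindent\textbf{Keywords:} quantitative information flow, secure refinement, compositionality, decidability.
\end{abstract}

\section{Introduction}

A program can leak a secret that it never mentions, because that secret may be correlated with the program's input. Bordenabe, McIver, Morgan and Rabehaja \cite{BMMR} call this \emph{collateral leakage}. They show that a Hidden Markov semantics which retains both the initial and the final state accounts for it: secure refinement, established on a program's own variables, survives the addition of any others. The analogous fact for \emph{qualitative} information flow had supported an automatic refinement checker, and their paper ends with the hope of doing the same quantitatively.

For programs with loops, undecidability of refinement itself follows easily from later work on labelled Markov chains \cite{CKMP}. But that does not settle the matter. Refinement is a very strict order, the one obtained by closing Bayes vulnerability under contexts \cite{MMM10}. One could start from Shannon entropy, or from differential privacy, or design a more tolerant order specifically for automation. So we ask: \emph{which compositional notions of ``at least as secure as'' can be checked at all?} For orders that contain refinement, we find the exact boundary.

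\subsection{Two noisy leaks: can a checker tell them apart?}

Let \texttt{X} be a secret bit, and consider two programs in which the coin is hidden and only the leaked value is seen:
\begin{center}
\begin{tabular}{ll}
\textsf{Careful}: & \texttt{leak (X with probability 0.51, otherwise not X)}\\
\textsf{Careless}: & \texttt{leak (X with probability 0.99, otherwise not X)}
\end{tabular}
\end{center}
A checker is given two finite-state programs and may certify the second as a safe replacement for the first. It need not terminate when it has nothing to certify. We ask that it certify every secure refinement, and that its verdicts can be chained and reused inside larger programs.

Any such checker certifies \textsf{Careless} as a safe replacement for \textsf{Careful}.

Those two programs are of course easy to compare. The trouble comes from other programs: since refinement is not enumerable, the checker must accept some pairs that are not refinements, though their extra leakage might be minute. We show that some of these unavoidable errors can be magnified by contexts until they reach the pair above.

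\subsection{Our contributions}

Throughout, programs are those of \S\ref{s:prog}, and a security order is a compositional preorder containing refinement.
\begin{enumerate}
\item We define the \emph{skeleton} of a program, a finite computable invariant, and from it a decidable security order $\sk$ (Theorem~\ref{t:sk}).
\item We prove that every recursively enumerable security order contains $\sk$ (Theorem~\ref{t:main}). The order is not assumed to be continuous, or to come from a leakage measure.
\item We deduce that the compositional closures of the usual leakage measures are not recursively enumerable (Corollary~\ref{c:meas}).
\item We show that compositionality is an essential hypothesis, and that even without loops a security order that distinguishes two noise levels is coNP-hard (\S\ref{s:hyp}).
\end{enumerate}
Background is in \S\ref{s:back}, and \S\ref{s:why} sets out the steps of the main argument. Proofs not given in the text are in the appendices.

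\section{Information flow: programs, refinement, security orders}\label{s:back}

\subsection{Finite-state programs as Hidden Markov Models}\label{s:prog}

For finite sets $\X,\X'$, a \emph{Hidden Markov Model} (HMM) of type $\X\to\X'$ is a countable family $(H_y)$ of nonnegative $\X\times\X'$ matrices, its \emph{members}, whose sum is stochastic. Entry $H_y(x,x')$ is the probability, from initial state $x$, of observation $y$ and final state $x'$. We ignore zero members and the names of observations. The sum $\sum_yH_y$ is the \emph{Markov part} of $H$.

An \emph{atom} is an HMM with finitely many members, all rational. Atoms include probabilistic assignments and leaks. Since $\X'$ may differ from $\X$, they can also declare and discard local variables. \emph{Programs} are built from atoms by four constructs, in which $[b]$ is the diagonal $0/1$ matrix of a predicate $b$:
\begin{center}
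\begin{tabular}{lll}
sequential composition & $P;Q$ & members $P_yQ_z$\\
collateral extension & $P^{\times\Z}$, for finite $\Z$ & members $P_y\otimes I_\Z$\\
conditional & \texttt{if} $b$ \texttt{then} $P$ \texttt{else} $Q$ & members $[b]P_y$ and $[\neg b]Q_z$\\
loop & \texttt{while} $b$ \texttt{do} $P$ & members $[b]P_{y_1}\cdots[b]P_{y_k}[\neg b]$, $k\ge0$.
\end{tabular}
\end{center}
Control flow is thus visible, as in \cite{MMM11}. A loop is admitted only if it terminates with probability one from every state. That condition is decidable and depends only on the Markov part of the body.

By taking pairs (program point, state) as hidden states, we can put any program in \emph{machine form}. Its observations are then words $w$ over a finite alphabet, and
\begin{equation}\label{e:machine}
P_w=A_{\rm in}A_{w_1}\cdots A_{w_n}A_{\rm out},
\end{equation}
where the matrices are rational and substochastic, and $\sum_aA_a$ is substochastic with powers tending to zero.

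\subsection{Refinement and security orders}

We write $H\rf K$, and say that $K$ \emph{securely refines} $H$, if there is a stochastic matrix $R$ with $K_z=\sum_yR_{y,z}H_y$ for all $z$. By Blackwell's theorem \cite{Bla53,MMSEM}, this holds exactly when $K$ is no more vulnerable than $H$ for every prior and every gain function on $\X\times\X'$. It is therefore the order of \cite{BMMR}. All four constructs are monotone for $\rf$: apply $R$ independently to each observation of the component.

\begin{definition}\label{d:so}
A \emph{security order} is a preorder $\so$, relating programs of equal type, such that
\begin{enumerate}
\item $P\rf Q$ implies $P\so Q$; and
\item the four constructs are monotone for $\so$ (for loops, whenever both are admitted).
\end{enumerate}
We read $P\so Q$ as ``$Q$ is at least as secure as $P$''. The order is \emph{enumerable} if it is recursively enumerable as a set of pairs of program texts.
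\end{definition}

A decidable order is enumerable, and so is any order with a sound and complete effective proof system.

A \emph{leakage measure} is any map $\Lambda$ from programs to the extended reals such that $P\rf Q$ implies $\Lambda(P)\ge\Lambda(Q)$. Its \emph{compositional closure} relates $P$ to $Q$ when they have the same Markov part and $\Lambda(\mathcal C(P))\ge\Lambda(\mathcal C(Q))$ for every context $\mathcal C$ in which they form programs. This closure is a security order.

\subsection{Channels, and channels on one bit}

A \emph{channel} is an HMM with diagonal members, so that it leaves the state unchanged. We regard it as a stochastic matrix with one column for each observation, and write $\spn C$ for its column space. The composition $C;D$ of channels reveals the outputs of both. For rational stochastic $R$, the matrix product $R\cdot C$ is a context applied to $C$: sample a local variable using $R$, run $C$ on it, and discard it. A visible random choice between channels, with rational probabilities, is a context too.

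A \emph{bit-channel} $C$ has two rows $C_0,C_1$, and $\overline C$ is $C$ with its input negated. Put
\[
h_C(r)=\sum_y\bigl(C_1(y)-rC_0(y)\bigr)_+=\max_{\mathcal E}\ \bigl(C_1(\mathcal E)-rC_0(\mathcal E)\bigr),
\]
where $\mathcal E$ ranges over sets of observations. This function is convex and nonincreasing, and $h_C(1)$ is the total variation distance between the rows. We use Blackwell's criterion for two states \cite{Bla53}:
\begin{equation}\label{e:bla}
C\rf D\iff h_C\ge h_D\text{ on }(0,\infty)\iff h_C\ge h_D\text{ and }h_{\overline C}\ge h_{\overline D}\text{ on }[1,\infty).
\end{equation}
The second equivalence holds because $h_C(r)=1-r+rh_{\overline C}(1/r)$.

The parameters $s,t,u,\eta$ below are always rationals in $(0,1)$. The \emph{noisy leak} $B_s$ reports its input correctly with probability $(1+s)/2$, and wrongly otherwise. Thus \textsf{Careful} is $B_{0.02}$, \textsf{Careless} is $B_{0.98}$, and $B_u\cdot B_s=B_{us}$. The \emph{rare leak} $E_\eta$ reveals its input with probability $\eta$, and otherwise outputs a blank.

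\begin{lemma}\label{l:bit}
Let $C,D$ be bit-channels. \hfill\textup{[proof in App.~\ref{a:sk}]}
\begin{enumerate}
\item[(a)] If $h_C(1)\le\eta$ then $E_\eta\rf C$.
\item[(b)] If $C_1(\mathcal E)\ge(1+s)/2$ and $C_0(\mathcal E)\le(1-s)/2$ for some $\mathcal E$, then $C\rf B_s$.
\item[(c)] If the two entries of every column of $C$ are within a factor $(1+s)/(1-s)$ of each other, then $B_s\rf C$.
\item[(d)] If $h_D(1)<1$, and $h_C(r)\ge h_D(r)$ and $h_{\overline C}(r)\ge h_{\overline D}(r)$ for all large $r$, then $C;B_t\rf D$ for some $t$.
\end{enumerate}
\end{lemma}

\section{The least enumerable security order}\label{s:main}

\subsection{The skeleton of a program}

The support $\supp P_y\subseteq\X\times\X'$ is the set of initial/final pairs that observation $y$ leaves possible. We group a program's members by their supports. The letters $S,T,U$ range over nonempty subsets of $\X\times\X'$.

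\begin{definition}
The \emph{skeleton} of $P$ consists of the matrices and subspaces
\[
m_S(P)=\sum_{y:\ \supp P_y=S}P_y,\qquad V_S(P)=\spn\{P_y:\supp P_y=S\}.
\]
We write $P\sim Q$ when $P$ and $Q$ have the same skeleton.
\end{definition}

The skeleton determines the Markov part. It separates \texttt{leak X; X:=0} from \texttt{X:=0}, and $E_\eta$ from $E_{\eta'}$ when $\eta\ne\eta'$. It also separates $B_s$ from \texttt{skip}, because their spans differ. But all the $B_s$ have the same skeleton.

\subsection{Comparing skeletons}

Refinement merges observations, and so moves mass from smaller supports to larger ones. The next definition keeps track of that mass, and of the linear information that travels with it.

\begin{definition}\label{d:sk}
A \emph{flow} assigns to each pair $S\subsetneq T$ a nonnegative matrix $f_{S,T}$ that either is zero or has support exactly $S$. Given $P$ and a flow, define by induction on $|T|$
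\[
W_T=V_T(P)+\sum_{S:\ f_{S,T}\ne0}W_S .
\]
The \emph{skeletal order} $P\sk Q$ holds if some flow satisfies, for every $T$,
\begin{gather}
m_T(P)+\sum_{S\subsetneq T}f_{S,T}=m_T(Q)+\sum_{U\supsetneq T}f_{T,U},\label{e:bal}\\
V_T(Q)\subseteq W_T,\qquad f_{T,U}\in W_T\quad\text{for all }U\supsetneq T.\label{e:span}
\end{gather}
\end{definition}

For channels $C,D$ without zero entries, $C\sk D$ says just that $\spn D\subseteq\spn C$.

\begin{theorem}\label{t:sk}
The relation $\sk$ is a decidable security order. It is the transitive closure, on programs, of the union of $\rf$ and $\sim$. Moreover $P\sk Q\sk P$ holds exactly when $P\sim Q$.
\hfill\textup{[proof in App.~\ref{a:sk}]}
\end{theorem}

Our main result is that no enumerable security order makes any further distinction.

\begin{theorem}\label{t:main}
Every enumerable security order contains $\sk$. Hence $\sk$ is both the least enumerable and the least decidable security order.
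\hfill\textup{[proof in \S\ref{s:why} and App.~\ref{a:main}]}
\end{theorem}

So some enumerable security order rejects the replacement of $P$ by $Q$ if and only if $P\sk Q$ fails. Since $B_s\sim B_t$, we obtain at once:

\begin{corollary}\label{c:meas}
If a leakage measure has $\Lambda(B_s)\ne\Lambda(B_t)$ for some $s,t$, then its compositional closure is not enumerable.
\end{corollary}

This applies to the Shannon, min-entropy and guessing-entropy leakage of a uniformly distributed initial state. It also applies to Shannon capacity, to min-capacity, and to the least $\varepsilon$ for which the observations are locally $\varepsilon$-differentially private.

\section{Why an enumerable order cannot see noise}\label{s:why}

Fix an enumerable security order $\so$. Enumerability is used only twice, both times for bit-channels, through the following observation.
\begin{quote}
$(*)$ Let $i\mapsto Q^i$ be computable, and suppose $P\rf Q^i$ for every $i$ in a set $\mathcal N$ that is not recursively enumerable. Then $P\so Q^i$ for some $i\notin\mathcal N$.
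\end{quote}
Indeed $\{i:P\so Q^i\}$ is enumerable and contains $\mathcal N$. We have no control over which $i$ is obtained. So \emph{every} instance outside $\mathcal N$ must fail to be a refinement in a way that contexts can exploit.

\subsection{Rare leaks vs.\ frequent leaks}

Let $\Tick$ be the bit-channel that outputs a natural number, with
\[
\Tick_1(k)=2^{-k},\quad \Tick_0(k)=4^{-k}\quad(k\ge1),\qquad \Tick_1(0)=0,\quad\Tick_0(0)=2/3 .
\]
It is a program: $k$ counts the iterations of a loop whose continuation probability depends on the secret.

\begin{lemma}\label{l:counter}
From a two-counter machine one can compute a bit-channel program $Q$ with the following properties.
\hfill\textup{[proof in App.~\ref{a:main}]}
\begin{enumerate}
\item[(a)] If the machine does not halt, then $\Tick\rf Q$.
\item[(b)] If it halts, there are $c>0$ and observations $y_L$, for $L\ge1$, whose probabilities $p_L=Q_1(y_L)$ and $q_L=Q_0(y_L)$ satisfy $p_L^2/q_L=cL^2$, $q_L\to0$ and $\log(1/q_L)=O(L)$.
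\end{enumerate}
\end{lemma}

Observation $y_L$ spells out the halting run with all counters multiplied by $L$. The constant $c$ may be extremely small, but $L$ is free. A context that passes on its secret only rarely can be tuned to $y_L$. It then obtains a signal of order $L^2$ from $Q$, against only $O(L)$ from $\Tick$. Repeating that context gives:

\begin{lemma}\label{l:rare}
$E_\eta\so B_t$ for all $\eta,t$. \hfill\textup{[proof in App.~\ref{a:main}]}
\end{lemma}

\subsection{Weak leaks vs.\ strong leaks}

An order concerned only with the worst observation could accept Lemma~\ref{l:rare}. To deal with such orders we use a second family, adapted from Chistikov, Kiefer, Murawski and Purser \cite{CKMP}.

\begin{lemma}\label{l:pfa}
There are a bit-channel program $F$ and constants $b,c>0$ such that $B_{3/5}\so F$, and $h_F(r)=h_{\overline F}(r)\ge cr^{-b}$ for all $r\ge1$.
\hfill\textup{[proof in App.~\ref{a:main}]}
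\end{lemma}

\begin{lemma}\label{l:noise}
$B_s\so B_t$ for all $s,t$.
\end{lemma}
\begin{proof}
Given $t$, choose $u>t$. On $[1,\infty)$ the symmetric channel $B_u\cdot E_\eta$ has $h$-function $\eta h_{B_u}$, which vanishes beyond $(1+u)/(1-u)$. Since $h_F$ is positive and nonincreasing, \eqref{e:bla} gives $F\rf B_u\cdot E_\eta$ for small $\eta$. By Lemma~\ref{l:rare},
\[
B_{3/5}\so F\rf B_u\cdot E_\eta\so B_u\cdot B_{t/u}=B_t .
\]
In particular $B_{3/5}\so B_{4/5}$. For $s<3/5$, precomposing this with $B_{5s/3}$ gives $B_s\so B_{4s/3}$. By iteration, every $s$ has some $s'\ge3/5$ with $B_s\so B_{s'}$. Finally $B_{s'}\rf B_{3/5}\so B_t$.
\end{proof}

This proves the claim about \textsf{Careful} and \textsf{Careless}.

\subsection{From one bit to all programs}

Loops can produce unbounded likelihood ratios, which no $B_s$ dominates. We reach them by using Lemma~\ref{l:noise} inside a loop. In the next two lemmas, $D$ is not required to be a program.

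\begin{lemma}\label{l:tail}
Let $D$ be a bit-channel with $h_D(1)<1$, such that $h_D(r)$ and $h_{\overline D}(r)$ are $O(r^{-b'})$ for some $b'>0$. Then $B_{1/2}\so D^*\rf D$ for some bit-channel program $D^*$.
\hfill\textup{[proof in App.~\ref{a:main}]}
\end{lemma}

Call a channel \emph{tame} if its columns $d_w$ are rational, are indexed by a set of words over a finite alphabet, and satisfy for some $\gamma_0,\gamma_1\in(0,1)$
\[
\min d_w\ge\gamma_0^{|w|+2},\qquad\sum_{|w|\ge n}\max d_w=O(\gamma_1^n).
\]
Here $\min$ and $\max$ are over the entries of a column.

\begin{lemma}\label{l:tame}
Let $C$ be a finite rational channel, and $D$ a tame channel on the same states with $\spn D\subseteq\spn C$. Then $C\so D^*\rf D$ for some channel program $D^*$.
\hfill\textup{[proof in App.~\ref{a:main}]}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Theorem~\ref{t:sk} it suffices to show that $P\sim Q$ implies $P\so Q$. Let $(m_S,V_S)$ be the common skeleton, which is rational (App.~\ref{a:sk}), and consider only those $S$ with $m_S\ne0$. For each $S$, keep finitely many members of $P$ with support $S$ that span $V_S$, and merge the remaining ones with that support. This gives an atom $\widehat P$ with $P\rf\widehat P$ and $\widehat P\sim P$.

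Given for each $S$ a channel $C^S$ on state space $S$, define the HMM $\mathcal A(C^S)_S$ as follows. From $x$, move with probability $m_S(x,x')$ to the element $(x,x')$ of the summand $S$ in the disjoint union of the sets $S$. Then branch visibly on $S$, run $C^S$ on $(x,x')$, and return $x'$. This is a context in the $C^S$. Its member $(S,y)$ is the entrywise product of $m_S$ with column $y$ of $C^S$, extended by zero outside $S$.

For $H\in\{\widehat P,Q\}$, let $H^S$ be the channel on $S$ whose columns are the entrywise quotients $H_y/m_S$ with $\supp H_y=S$. Then $\mathcal A(H^S)_S=H$ and $\spn\widehat P^S=\spn Q^S$.

Each $Q^S$ is tame. For by \eqref{e:machine}, a positive entry of $Q_w$ is at least a product of $|w|+2$ positive entries of the machine's matrices, and the probability of a word of length at least $n$ decays exponentially. Lemma~\ref{l:tame} therefore gives programs $D^S$ with $\widehat P^S\so D^S\rf Q^S$. Hence
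\[
P\rf\mathcal A(\widehat P^S)_S\so\mathcal A(D^S)_S\rf Q.\qedhere
\]
\end{proof}

\section{The roles of compositionality and of loops}\label{s:hyp}

Both clauses of Definition~\ref{d:so} are needed. Without the first, syntactic equality would be a counterexample to Theorem~\ref{t:main}. Without the second, one can check a genuinely quantitative comparison, loops included.

\begin{proposition}\label{p:noncomp}
For all $s<t$ there is a decidable preorder on programs that contains $\rf$ and does not relate $B_s$ to $B_t$.
\hfill\textup{[proof in App.~\ref{a:hyp}]}
\end{proposition}

For loop-free programs refinement is decidable, by linear programming. There our argument gives a complexity bound instead. We take atoms to be written as explicit matrices.

\begin{proposition}\label{p:conp}
Let $\so$ be a preorder on loop-free programs that contains $\rf$ and is monotone for the three loop-free constructs. If $B_s\not\so B_t$ for some $s,t$, then deciding $\so$ is coNP-hard.
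\hfill\textup{[proof in App.~\ref{a:hyp}]}
\end{proposition}

\section{Related work; conclusions}

Secure refinement is Blackwell's order on experiments \cite{Bla53}. It entered program security as the compositional closure of Bayes risk \cite{MMM10} and through gain functions \cite{ACPS,MMSEM}. Loops were treated in \cite{MMM11} and collateral variables in \cite{BMMR}. Chen, McIver and Morgan \cite{CMM} give a formal system for proving leakage properties at source level. The supports in our skeleton play the part of the ignorance sets in Morgan's qualitative semantics \cite{Mor06}.

The closest earlier lower bounds concern particular measures. Yasuoka and Terauchi \cite{YT} prove hardness of comparing the leakage of loop-free Boolean programs under several entropies. Kiefer \cite{Kie18} shows that it is undecidable whether the total variation distance of two labelled Markov chains exceeds a given threshold, although the distance can be approximated. Chistikov et al.\ \cite[Thm.~4.2]{CKMP} show that it is undecidable whether their likelihood ratio is bounded, or is bounded by a given constant. Since $B_s\rf C$ expresses such a bound, undecidability of $\rf$ alone is a consequence of their work. Theorem~\ref{t:main} covers all security orders at once, in the manner of Rice's theorem \cite{Rice}, and Theorem~\ref{t:sk} supplies the matching decidable order.

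Several of our tools have precedents. Lemma~\ref{l:pfa} uses the pumping construction of \cite{CKMP}. Checking a counter machine's run by weights on unary blocks is familiar from tropical automata \cite{ABK}. The amplification in Lemma~\ref{l:rare} is in the spirit of wiretap coding \cite{CK} and polarisation \cite{SV}, and its use of $p^2/q$ reflects the $\chi^2$ characterisation of the less-noisy order \cite{MP}. Spans are computed by the method of Sch\"utzenberger and Tzeng \cite{Sch,Tze}.

\medskip\noindent\textbf{Prospects and future work.}
A tool for these programs that distinguishes noise levels must give up either compositionality or the acceptance of every refinement. Sound but incomplete calculi remain possible, as do approximate comparisons that account for their errors. Our proofs use local variables of arbitrarily large finite range, and do not settle what happens for a small fixed state space. They also leave open the complexity of $\sk$, and the decidability of behavioural equivalence $P\rf Q\rf P$.

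\begin{thebibliography}{99}\small
\bibitem{ABK} S. Almagor, U. Boker, O. Kupferman. What's decidable about weighted automata? \emph{ATVA}, 2011.
\bibitem{ACPS} M. S. Alvim, K. Chatzikokolakis, C. Palamidessi, G. Smith. Measuring information leakage using generalized gain functions. \emph{CSF}, 2012.
\bibitem{Bla53} D. Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} 24:265--272, 1953.
\bibitem{BMMR} N. Bordenabe, A. McIver, C. Morgan, T. Rabehaja. Compositional security and collateral leakage. arXiv:1604.04983, 2016.
\bibitem{CMM} C. Chen, A. McIver, C. Morgan. Source-level reasoning for quantitative information flow. arXiv:2405.13416, 2024.
\bibitem{CKMP} D. Chistikov, S. Kiefer, A. S. Murawski, D. Purser. The big-O problem. \emph{Log. Methods Comput. Sci.} 18(1), 2022. arXiv:2007.07694.
\bibitem{CK} I. Csisz\'ar, J. K\"orner. Broadcast channels with confidential messages. \emph{IEEE Trans. Inf. Theory} 24(3), 1978.
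\bibitem{Kie18} S. Kiefer. On computing the total variation distance of hidden Markov models. \emph{ICALP}, 2018.
\bibitem{MP} A. Makur, Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. \emph{IEEE Trans. Inf. Theory} 64(8), 2018.
\bibitem{MMM10} A. McIver, L. Meinicke, C. Morgan. Compositional closure for Bayes risk in probabilistic noninterference. \emph{ICALP}, 2010.
\bibitem{MMM11} A. McIver, L. Meinicke, C. Morgan. Hidden-Markov program algebra with iteration. arXiv:1102.0333, 2011.
\bibitem{MMSEM} A. McIver, C. Morgan, G. Smith, B. Espinoza, L. Meinicke. Abstract channels and their robust information-leakage ordering. \emph{POST}, 2014.
\bibitem{Min} M. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Mor06} C. Morgan. The Shadow knows: refinement of ignorance in sequential programs. \emph{MPC}, 2006.
\bibitem{Paz} A. Paz. \emph{Introduction to Probabilistic Automata}. Academic Press, 1971.
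\bibitem{Rice} H. G. Rice. Classes of recursively enumerable sets and their decision problems. \emph{Trans. AMS} 74, 1953.
\bibitem{SV} A. Sahai, S. Vadhan. A complete problem for statistical zero knowledge. \emph{J. ACM} 50(2), 2003.
\bibitem{Sch} M.-P. Sch\"utzenberger. On the definition of a family of automata. \emph{Inf. Control} 4, 1961.
\bibitem{Tze} W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. \emph{SIAM J. Comput.} 21(2), 1992.
\bibitem{YT} H. Yasuoka, T. Terauchi. Quantitative information flow: verification hardness and possibilities. \emph{CSF}, 2010.
\end{thebibliography}

\appendix

\section{Proofs for \S\ref{s:back} and \S\ref{s:main}}\label{a:sk}

\subsection*{Proof for Lemma~\ref{l:bit}}

For $r\ge1$ we have $h_{E_\eta}(r)=\eta$ and $h_{B_s}(r)=\frac12\bigl(1+s-r(1-s)\bigr)_+$, and both channels are symmetric.

Part (a) follows from \eqref{e:bla}, since $h_C$ and $h_{\overline C}$ are nonincreasing and agree at $1$. For (b), use $\mathcal E$ to bound $h_C$ from below, and its complement to bound $h_{\overline C}$. In (c), the hypothesis says that $B_s^{-1}C$ is nonnegative, and its rows sum to one.

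For (d), let the assumed inequalities hold on $[r_0,\infty)$. Both $C$ and $B_t$ refine $C;B_t$, so the $h$-functions of $C;B_t$ dominate those of each. As $t\to1$ we have $h_{B_t}\to1$ uniformly on $[1,r_0]$, so eventually $h_{B_t}\ge h_D(1)$ there. Now apply \eqref{e:bla}. \qed

\subsection*{Proof for Theorem~\ref{t:sk}}

\emph{Decidability.} Put $P$ in machine form, and write $A_w=A_{w_1}\cdots A_{w_n}$. By nonnegativity, the support $d$ of $A_{\rm in}A_w$ is the state of a deterministic finite automaton reading $w$, and it determines $\supp P_w$.

For each $d$, consider the sum and the span of the matrices $A_{\rm in}A_w$ over words $w$ leading to $d$. The sums are the solution of a rational linear system, which is unique because the powers of $\sum_aA_a$ tend to zero. The spans form the least family of subspaces that contains $A_{\rm in}$ at the initial state and is closed under multiplication by $A_a$ along each $a$-transition. They are found by iteration, which stops because dimensions are bounded. Multiplying by $A_{\rm out}$ and grouping by support gives the skeleton. So the skeleton is computable, the $m_S$ are rational, and the $V_S$ have rational bases.

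There are finitely many choices for the set of pairs with $f_{S,T}\ne0$, and each choice fixes the spaces $W_T$. Definition~\ref{d:sk} then becomes a finite system of rational linear equations and strict inequalities. Its solvability is decidable, and if it is solvable it has a rational solution.

\medskip\emph{The relation $\sk$ contains $\sim$ and $\rf$.} For $\sim$, take the zero flow. Now suppose $Q_z=\sum_yR_{y,z}P_y$. Let $f_{S,T}$ be the sum of $R_{y,z}P_y$ over all $y,z$ with $\supp P_y=S$ and $\supp Q_z=T$. It vanishes unless $S\subseteq T$, it lies in $V_S(P)$, and if nonzero it has support $S$. We have $m_T(P)=\sum_{U\supseteq T}f_{T,U}$ and $m_T(Q)=\sum_{S\subseteq T}f_{S,T}$. Cancelling $f_{T,T}$ gives \eqref{e:bal}. A member $Q_z$ with support $T$ lies in the sum of the $V_S(P)$ with $f_{S,T}\neq0$, and this gives \eqref{e:span}.

\medskip\emph{It is transitive.} Let $f$ witness $P\sk P'$ and $f'$ witness $P'\sk P''$, with spaces $W_T$ and $W'_T$. Let $W''_T$ be the spaces for $P$ and the flow $f+f'$, which is nonzero wherever $f$ or $f'$ is. Induction on $|T|$ gives $W_T\subseteq W''_T$. Since $V_T(P')\subseteq W_T$, a second induction gives $W'_T\subseteq W''_T$. So $f+f'$ satisfies \eqref{e:span}, and adding the two instances of \eqref{e:bal} completes the check.

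\medskip\emph{If $P\sk Q$, a finite chain of $\rf$ and $\sim$ steps leads from $P$ to $Q$.} Take a rational witnessing flow. A \emph{packet} $(m,W)$ is a finite family of nonnegative rational matrices, all with support $\supp m$, whose sum is $m$ and whose span is $W$. One exists whenever $m\ne0$ is nonnegative and rational, $m\in W$, and $W$ has a rational basis $b_1,\dots,b_d$ vanishing outside $\supp m$: take the $2d$ matrices
\begin{equation}\label{e:packet}
(m\pm\varepsilon b_i)/(2d)
\end{equation}
for small rational $\varepsilon>0$. Packets with $m=0$ are omitted.

Start from the atom made of the packets $(m_T(P),V_T(P))$, which has the skeleton of $P$. Process the sets $T$ in order of increasing size. When $T$ is reached, the family contains $T$'s original packet and, from earlier steps, a packet $(f_{S,T},W_S)$ for each nonzero $f_{S,T}$. Let $p_1,\dots,p_n$ be the members of all these packets. If there are none, both sides of \eqref{e:bal} vanish and we do nothing. Otherwise their span is $W_T$, and their sum $v$ is the left side of \eqref{e:bal}. The right side shows that $v$ has support exactly $T$. We make three moves.
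\begin{enumerate}
\item Replace each $p_i$ by $p_i/2+v/(2n)$. This is a refinement, and it preserves their sum and span. The new matrices have support $T$, and no other member of the family does.
\item Replace them by packets $(m_T(Q),W_T)$ and $(f_{T,U},W_T)$ for $U\supsetneq T$. These exist by \eqref{e:span}, and by \eqref{e:bal} the skeleton is unchanged. For the first packet use \eqref{e:packet} with a basis that extends a basis of $V_T(Q)$.
\item In that first packet, merge the $\pm$ pair of each additional basis vector. This is a refinement, and it leaves a packet $(m_T(Q),V_T(Q))$.
\end{enumerate}
At the end only the packets $(m_T(Q),V_T(Q))$ remain, so we have an atom with the skeleton of $Q$. Thus $\sk$ is the transitive closure claimed.

\medskip\emph{Compositionality.} The members of each construct are values of multilinear maps $\Phi$ with nonnegative coefficients, applied to members of its components. A loop has one such map for each number of iterations. The support of a value depends only on $\Phi$ and the supports $S_1,\dots,S_k$ of its arguments. With those fixed, the values sum to $\Phi(m_{S_1},\dots,m_{S_k})$, and they span the same space as $\Phi(V_{S_1},\dots,V_{S_k})$. Hence every construct preserves $\sim$.

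The constructs also preserve $\rf$, and so they preserve chains. Both relations preserve Markov parts, so the intermediate loops are admitted.

\medskip\emph{The induced equivalence.} Write $\|\cdot\|$ for the sum of entries. By \eqref{e:bal},
\[
\sum_T|T|\bigl(\|m_T(Q)\|-\|m_T(P)\|\bigr)=\sum_{S\subsetneq T}(|T|-|S|)\,\|f_{S,T}\|.
\]
If $P\sk Q\sk P$, both witnessing flows must therefore be zero. Then \eqref{e:bal} and \eqref{e:span} give $P\sim Q$. The converse was shown above. \qed

\section{Proofs for \S\ref{s:why}}\label{a:main}

\subsection*{Programs from weighted automata}

A \emph{weight} on words over $\Sigma$ is a function $a(w)=\iota A_{w_1}\cdots A_{w_n}\phi$ given by nonnegative rational vectors and matrices. Equivalently, it is the total weight of the accepting paths of a finite automaton. It is \emph{probabilistic} if $\iota$ and each letter's matrix are substochastic and $\phi\le\one$. For any weight $a$ and any sufficiently small rational $\kappa>0$, the function $\kappa^{|w|+1}a(w)$ is a probabilistic weight bounded by $1/4$. A suitable bound on $\kappa$ can be computed from the matrices.

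Put $\sigma=1/(|\Sigma|+1)$ and $\nu(w)=\sigma^{|w|+1}$, a probability distribution on $\Sigma^*$. For probabilistic weights $a_0,a_1$, the bit-channel program $\Flag(a_0,a_1)$ works as follows. At each step it chooses uniformly between stopping and leaking one of the letters. Meanwhile, on secret $i$, it runs the automaton for $a_i$ in a hidden local variable. At the end it leaks whether that automaton accepted. So on secret $i$ it outputs $(w,\ok)$ with probability $\nu(w)a_i(w)$, and $(w,\no)$ with probability $\nu(w)(1-a_i(w))$.

\subsection*{Proof for Lemma~\ref{l:counter}}

Let the machine have a nonempty finite set $\Delta$ of transitions. Each $\tau\in\Delta$ has source and target control states, a set of counters that it requires to be zero, and effects $d^1(\tau),d^2(\tau)\in\{-1,0,1\}$. The machine \emph{halts} if some nonempty run leads from the initial control state, with zero counters, to the final control state, keeping the counters nonnegative.

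\medskip\emph{Construction.} Take $\Sigma=\Delta\cup\{\mathsf u,\mathsf a,\mathsf b\}$. A \emph{pseudo-run} is a word
\[
w=c_0\tau_1c_1\cdots\tau_kc_k,\qquad c_i=\mathsf u^{\ell_i}\,\mathsf a^{x_i^1}\,\mathsf b^{x_i^2},\qquad k\ge1,
\]
such that $\tau_1\cdots\tau_k$ is a control path from the initial to the final state, $\ell_0\ge1$, $x_0^1=x_0^2=0$, and $x_{i-1}^j=0$ whenever $\tau_i$ requires counter $j$ to be zero. Pseudo-runs form a regular language. The \emph{scale} of $w$ is $L=\ell_0$, and its $3k$ \emph{errors} are
\[
e_i^0=\ell_i-\ell_{i-1},\qquad e_i^j=x_i^j-x_{i-1}^j-d^j(\tau_i)\,\ell_{i-1}\quad(j=1,2).
\]
Write $|e|=\sum_{i,j}|e_i^j|$. A pseudo-run is determined by its transitions, its scale and its errors. With $K=72|\Delta|$, define on pseudo-runs
\[
\alpha(w)=L,\qquad\beta(w)=K^k\prod_{i,j}\bigl(K^{e_i^j}+K^{-e_i^j}\bigr),
\]
and let both vanish on other words.

Both are weights. The automata check the regular conditions deterministically. For $\alpha$, the automaton also marks one letter of $c_0$, which it can do in $L$ ways. For $\beta$, expand the product into a sum over choices of signs. Before reading $c_{i-1}$, the automaton guesses either that this is the last block, or else $\tau_i$ and the three signs for step $i$. It verifies the guess of $\tau_i$, and remembers these data until the end of $c_i$. The signed sum of the errors is then a sum of integer contributions, one for each letter, determined by that letter and the finite state. Each block letter gets weight $K$ raised to its contribution, and each transition letter gets weight $K$.

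Choose $\kappa$ so small that
\[
a_1(w)=\kappa^{|w|+1}\alpha(w),\qquad a_0(w)=(\sigma\kappa^2)^{|w|+1}\beta(w)
\]
are probabilistic weights bounded by $1/4$. Put $Q=\Flag(a_0,a_1)$. Its two rows have the same support, and for each pseudo-run
\begin{equation}\label{e:chi}
Q_1(w,\ok)^2/Q_0(w,\ok)=\alpha(w)^2/\beta(w).
\end{equation}

\emph{Part (b).} Take a halting run with $k$ transitions and counter values $n_i^j$. Let $w_L$ have the same transitions, with $\ell_i=L$ and $x_i^j=Ln_i^j$, and put $y_L=(w_L,\ok)$. All errors vanish, so \eqref{e:chi} equals $L^2/(8K)^k$. Also $|w_L|=\Theta(L)$ and $q_L=(\sigma\kappa)^{2(|w_L|+1)}(8K)^k$, which gives the other two claims.

\medskip\emph{Part (a).} We first show that every pseudo-run has $L\le k|e|$. Put $n_i^j=\sum_{i'\le i}d^j(\tau_{i'})$. Then
\[
x_i^j-Ln_i^j=\sum_{i'\le i}\Bigl(e_{i'}^j+d^j(\tau_{i'})(\ell_{i'-1}-L)\Bigr),
\]
whose absolute value is at most $\sum_{i'}|e_{i'}^j|+k\sum_{i'}|e_{i'}^0|\le k|e|$. Suppose $k|e|<L$. Then $x_i^j\ge0$ forces the integer $n_i^j$ to be nonnegative, and $x_i^j=0$ forces it to be zero. So $\tau_1\cdots\tau_k$ would be a halting run, contrary to assumption.

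For fixed transitions and errors, the sum of $L^2$ over the possible scales is therefore at most $(k|e|)^3$. Now use $\beta\ge K^{k+|e|}$, and $n^3\le3^n$ for natural numbers $n$:
\begin{align*}
\sum_{\text{pseudo-runs }w}\frac{\alpha(w)^2}{\beta(w)}
&\le\sum_{k\ge1}\Bigl(\frac{|\Delta|}{K}\Bigr)^k\sum_{e\in\mathbb Z^{3k}}\frac{(k|e|)^3}{K^{|e|}}\\
&\le\sum_{k\ge1}\Bigl(\frac{3|\Delta|}{K}\Bigr)^k\Bigl(\sum_{z\in\mathbb Z}(3/K)^{|z|}\Bigr)^{3k}
\le\sum_{k\ge1}\Bigl(\frac{24|\Delta|}{K}\Bigr)^k=\frac12 .
\end{align*}
The observations $(w,\no)$ contribute at most $\frac43\sum_w\nu(w)=\frac43$ to $\sum_yQ_1(y)^2/Q_0(y)$. So that whole sum is less than $2$. Since $(p-rq)_+\le p^2/(4rq)$, we get $h_Q(r)\le1/(2r)$ for all $r>0$. Convexity and $h_Q(0)=1$ then give $h_Q(r)\le1-r/2$ on $[0,1]$.

For $\Tick$, the event $\{k>j\}$ gives $h_\Tick(r)\ge2^{-j}-r4^{-j}/3$ for each $j\ge0$. If $r\le1$, take $j=0$ to get $h_\Tick(r)\ge1-r/3$. If $r\ge1$, choose $j$ with $z=r2^{-j}\in[1,2)$ to get $h_\Tick(r)\ge(z-z^2/3)/r\ge2/(3r)$. So $h_\Tick\ge h_Q$ everywhere, and \eqref{e:bla} gives $\Tick\rf Q$. \qed

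\subsection*{Proof for Lemma~\ref{l:rare}}

The non-halting two-counter machines are not recursively enumerable \cite{Min}. By $(*)$, we have $\Tick\so Q$ for some $Q$ satisfying Lemma~\ref{l:counter}(b).

For rational $\delta\in(0,1)$ and $n\ge1$, let $\mathcal C_{\delta,n}(C)$ be the sequential composition of $n$ copies of this program: set a local bit to the conjunction of the secret with a fresh hidden coin of probability $\delta$, and run $C$ on that bit. Its rows are the $n$-fold products of $C_0$ and of $C_\delta=(1-\delta)C_0+\delta C_1$. Put
\[
H_C(\delta)=\sum_y\Bigl(\sqrt{C_\delta(y)}-\sqrt{C_0(y)}\Bigr)^2 .
\]
This squared Hellinger distance is subadditive over products, and it bounds the square of the total variation distance. Hence
\begin{equation}\label{e:hell}
h_{\mathcal C_{\delta,n}(C)}(1)\le\sqrt{nH_C(\delta)}.
\end{equation}
From $(\sqrt a-\sqrt b)^2\le\min\{(a-b)^2/b,\ |a-b|\}$ we obtain
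\[
H_\Tick(\delta)\le\delta^2+\sum_{k\ge1}\min\{\delta^2,\delta2^{-k}\}\le\delta^2\bigl(3+\log_2(1/\delta)\bigr).
\]

Given $\eta$ and $t$, put $\varepsilon=(1-t)/4$. Write $p=p_L$ and $q=q_L$, and choose
\[
n=\lceil\varepsilon/q\rceil,\qquad\delta=\frac{q}{\varepsilon^2p}=\frac{p}{\varepsilon^2cL^2}.
\]
For large $L$ we have $q\le\delta<1$ and $nq\le2\varepsilon$.

In $\mathcal C_{\delta,n}(Q)$, consider the event that $y_L$ occurs at least once. On secret $0$ its probability is at most $nq\le2\varepsilon$. On secret $1$ it fails with probability at most $(1-\delta p)^n\le\exp(-1/\varepsilon)\le\varepsilon$. By Lemma~\ref{l:bit}(b), $\mathcal C_{\delta,n}(Q)\rf B_t$.

On the other hand,
\[
nH_\Tick(\delta)\le\frac{2}{\varepsilon^3cL^2}\bigl(3+\log_2(1/q)\bigr)=O(1/L).
\]
For large $L$, \eqref{e:hell} and Lemma~\ref{l:bit}(a) now give
\[
E_\eta\rf\mathcal C_{\delta,n}(\Tick)\so\mathcal C_{\delta,n}(Q)\rf B_t ,
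\]
as required. \qed

\subsection*{Proof for Lemma~\ref{l:pfa}}

Given a rational probabilistic automaton with acceptance probabilities $a(v)$, it is undecidable whether $a(v)\le1/2$ for all words $v$ \cite{Paz}. The automata without this property are recursively enumerable, so those with it are not.

Add a separator $\#$ to the alphabet. For $w=v_1\#\cdots\#v_k$ with $k\ge1$, define the probabilistic weights
\[
a_0(w)=2^{-k},\qquad a_1(w)=\tfrac12\Bigl(2^{-k}+\prod_ia(v_i)\Bigr).
\]
Put $Q=\Flag(a_0,a_1)$ and $F=Q;\overline Q$. Then $h_F=h_{\overline F}\ge h_Q$.

If $a\le1/2$ everywhere, then $a_0/2\le a_1\le a_0\le1/2$. So the entries in each column of $Q$ are within a factor $2$, and those of $F$ are within a factor $4$. By Lemma~\ref{l:bit}(c), $B_{3/5}\rf F$.

By $(*)$, we therefore have $B_{3/5}\so F$ for some automaton that has a word $v$ with $\rho=2a(v)>1$. Let $y_k=(v\#\cdots\#v,\ok)$, with $k$ copies of $v$, and let $\lambda=\sigma^{|v|+1}/2$. Then $Q_1(y_k)\ge\lambda^k$ and $Q_1(y_k)/Q_0(y_k)\ge\rho^k/2$. For $r\ge1$, take the least $k$ with $\rho^k\ge4r$. This gives $h_Q(r)\ge\lambda^k/2\ge cr^{-b}$, where $b=\log_\rho(1/\lambda)$ and $c>0$ does not depend on $r$. \qed

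\subsection*{Proof for Lemma~\ref{l:tail}}

Lemma~\ref{l:bit}(c) and Lemma~\ref{l:noise} give
\begin{equation}\label{e:two}
B_{1/2}\so B_s;B_t\qquad\text{for all }s,t.
\end{equation}
For rational $\gamma\in(0,1)$, let $G_s$ be the program that runs $B_s$, and then repeats it for as long as a fresh coin of probability $\gamma$ succeeds. It performs $k\ge1$ rounds with probability $(1-\gamma)\gamma^{k-1}$. It is symmetric, and $h_{G_s}(1)<1$.

A $k$-round observation of $G_{1/2}$ has likelihood ratio at most $3^k$. So for $r\ge1$
\[
h_{G_{1/2}}(r)\le\Pr[3^k>r]\le\gamma^{-1}r^{-\log_3(1/\gamma)}.
\]
Fix $\gamma$ with $\log_3(1/\gamma)>b$, where $F$ and $b$ are from Lemma~\ref{l:pfa}. By Lemma~\ref{l:bit}(d), $F;B_t\rf G_{1/2}$ for some $t$. Hence for every $s$
\[
B_{1/2}\so B_{3/5};B_t\so F;B_t\rf G_{1/2}\so G_s .
\]
The last step is Lemma~\ref{l:noise}, applied to the first round and inside the loop.

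Now put $\theta=(1+s)/(1-s)$. In $G_s$, the observation consisting of $k$ ones has likelihood ratio $\theta^k$. On secret $1$ its probability is at least $(1-\gamma)(\gamma/2)^k$. Taking the least $k$ with $\theta^k\ge2r$ gives
\[
h_{G_s}(r)\ge c_s\,r^{-\log_\theta(2/\gamma)}\qquad(r\ge1)
\]
for some $c_s>0$. Choose $s$ so close to $1$ that $\log_\theta(2/\gamma)<b'$. By Lemma~\ref{l:bit}(d), the program $D^*=G_s;B_u$ satisfies $D^*\rf D$ for some $u$. By \eqref{e:two}, $B_{1/2}\so B_{1/2};B_u\so D^*$. \qed

\subsection*{Proof for Lemma~\ref{l:tame}}

\emph{Step 1: noise on $n$ values.} Let $J$ be the $n\times n$ matrix with all entries $1/n$, and put $N_s=sI+(1-s)J$. We claim that $N_s\so N_t$ for all $s,t$.

Let $\Ind_u$ be the channel on $\{1,\dots,n\}$ that leaks each of the $n$ bits ``the input equals $i$'' through its own copy of $B_u$. By Lemma~\ref{l:noise}, $\Ind_u\so\Ind_{u'}$ for all $u,u'$.

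The rows of $N_s^{-1}\Ind_u$ sum to one, and its entries tend to $2^{-n}$ as $u\to0$. So it is stochastic for small $u$, and then $N_s\rf\Ind_u$. As $u'\to1$, the channel $\Ind_{u'}$ tends to one whose output determines its input. So $\Ind_{u'}R\to I$ for some stochastic $R$. The rows of $(\Ind_{u'}R)^{-1}N_t$ sum to one, and it tends to the positive matrix $N_t$. So it is stochastic for $u'$ near $1$, and then $\Ind_{u'}\rf N_t$. This proves the claim.

\medskip\emph{Step 2: finite $D$.} Suppose $D$ has $n$ columns, all positive, rational and in $\spn C$. We show $C\so D$.

For $t$ near $1$, the matrix $D'=DN_t^{-1}$ is rational and stochastic. Its columns lie in $\spn C$, so $D'=CR$ for some real matrix $R$. Since $C(\one-R\one)=0$, we may add $(\one-R\one)\one^{\mathsf T}/n$ to $R$, and so assume $R\one=\one$. The entries of $RN_s$ then tend to $1/n$ as $s\to0$, so $RN_s$ is stochastic for small $s$. Hence
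\[
C\rf CRN_s=D'\cdot N_s\so D'\cdot N_t=D .
\]

\emph{Step 3: tame $D$.} We split $D$ into a finite channel and finitely many bit-channels. The nonnegative vectors in $\spn C$ form a rational polyhedral cone containing $\one$. Choose rational generators $v_1,\dots,v_m$, each with largest entry $1$. With $\mu_w=\min d_w$, we can write
\[
d_w=\mu_w\one+\sum_{j=1}^ma_j(w)v_j,\qquad0\le a_j(w)\le\max d_w .
\]
Fix an observation $w_0$ and a rational $g$ with $0<g<\mu_{w_0}$. Choose $n\ge|w_0|$ with $(m+1)\sum_{|w|>n}\max d_w\le g/2$. Call $w$ \emph{long} if $|w|>n$, and \emph{short} otherwise.

Let $D^0$ have column $d_w/(1-g)$ for each short $w\ne w_0$, and at $w_0$ the column that makes the rows sum to one. That column is rational and lies in $\spn C$. It is positive, since it equals $(d_{w_0}+\sum_{w\text{ long}}d_w-g\one)/(1-g)$.

For $1\le j\le m$, define a bit-channel $D^j$ on the long words by
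\[
D^j_0(w)=\mu_w/g,\qquad D^j_1(w)=\bigl(\mu_w+ma_j(w)\bigr)/g,
\]
and give the remaining probability in each row to $w_0$. That remainder is at least $1/2$. So $h_{D^j}(1)\le1/2$, and $h_{\overline{D^j}}(r)=0$ for $r\ge2$.

For $r\ge2$, only long words with $(m+1)\gamma_0^{-|w|-2}>r$ contribute to $h_{D^j}(r)$. Their lengths are at least $\log_{1/\gamma_0}r-O(1)$. By tameness their total probability is $O(r^{-b'})$, where $b'=\log\gamma_1/\log\gamma_0>0$. Lemma~\ref{l:tail} therefore supplies programs $D^{j*}$ with $B_{1/2}\so D^{j*}\rf D^j$.

Let $R_j$ be the stochastic matrix that turns state $x$ into a bit equal to $1$ with probability $v_j(x)$. For bit-channels $X^1,\dots,X^m$, let $\mathcal M(X^1,\dots,X^m)$ be the visible choice that runs $D^0$ with probability $1-g$, and each $R_j\cdot X^j$ with probability $g/m$. Put $D^*=\mathcal M(D^{1*},\dots,D^{m*})$.

The channel $\mathcal M(B_{1/2},\dots,B_{1/2})$ has finitely many columns, all positive, rational and in $\spn C$. By Step 2,
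\[
C\so\mathcal M(B_{1/2},\dots,B_{1/2})\so D^*\rf\mathcal M(D^1,\dots,D^m).
\]
Finally, forget which branch was taken in the last channel. A short $w\ne w_0$ receives column $d_w$. A long $w$ receives
\[
\sum_{j=1}^m\frac gm\cdot\frac{\mu_w\one+ma_j(w)v_j}{g}=d_w .
\]
Since rows sum to one, $w_0$ receives $d_{w_0}$. Thus $\mathcal M(D^1,\dots,D^m)\rf D$. \qed

\section{Proofs for \S\ref{s:hyp}}\label{a:hyp}

\subsection*{Proof for Proposition~\ref{p:noncomp}}

Let $\Lambda(P)=|\X|^{-1}\sum_w\max_x\sum_{x'}P_w(x,x')$ be the Bayes vulnerability of a uniform initial state. It is a leakage measure, and $\Lambda(B_s)=(1+s)/2$. It can be computed from $P$ to any precision. Indeed, truncating the sum at length $n$ loses at most the probability of a longer word, which is computable and tends to zero.

List all programs as $P^1,P^2,\dots$, and start with a nondegenerate closed rational interval strictly between $\Lambda(B_s)$ and $\Lambda(B_t)$. At stage $i$, approximate $\Lambda(P^i)$ well enough to select a left or right third of the current interval that avoids it. The intervals shrink to a computable real $\tau$ that differs from every $\Lambda(P)$. So whether $\Lambda(P)>\tau$ is decidable, by approximating both numbers.

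Relate $P$ to $Q$ when $\Lambda(Q)>\tau$ implies $\Lambda(P)>\tau$. This is a decidable preorder containing $\rf$, and it does not relate $B_s$ to $B_t$. \qed

\subsection*{Proof for Proposition~\ref{p:conp}}

Let $\varphi$ be a CNF formula with $m\ge1$ clauses, and let $v(w)$ be the fraction of clauses falsified by assignment $w$. The bit-channel $Q^\varphi$ leaks a uniform assignment $w$, one bit at a time. It then leaks $\ok$ with probability $v(w)/2$ on secret $0$ and $(v(w)+1/m)/4$ on secret $1$, and otherwise leaks $\no$. To do this it picks a hidden uniform clause and records whether that clause has yet been satisfied. So $Q^\varphi$ is a sequence of atoms on $O(m)$ states, computable in polynomial time.

If $\varphi$ is unsatisfiable then $v\ge1/m$ everywhere. The entries in each column are then within a factor $2$, and $B_{1/3}\rf Q^\varphi$. So $\varphi\mapsto(B_{1/3},Q^\varphi)$ reduces unsatisfiability to $\so$, unless $B_{1/3}\so Q$ for some $Q=Q^\varphi$ with $\varphi$ satisfiable. We rule that out.

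Such a $Q$ has an observation $y$ with $Q_0(y)=0<p=Q_1(y)$. Given $\eta$ and $t$, use the context $\mathcal C_{\delta,n}$ from the proof of Lemma~\ref{l:rare}, with $\varepsilon=(1-t)/4$ and $n=\lceil1/(\varepsilon\delta p)\rceil$. Testing for $y$ shows that $\mathcal C_{\delta,n}(Q)\rf B_t$. Since $H_{B_{1/3}}(\delta)=O(\delta^2)$, \eqref{e:hell} gives $E_\eta\rf\mathcal C_{\delta,n}(B_{1/3})$ for small $\delta$. Thus $E_\eta\so B_t$ for all $\eta,t$.

Also $F=Q;\overline Q$ satisfies $B_{3/5}\rf B_{1/3};\overline{B_{1/3}}\so F$, and $h_F=h_{\overline F}\ge p$ everywhere. The proof of Lemma~\ref{l:noise} uses only these facts and loop-free contexts. It therefore gives $B_s\so B_t$ for all $s,t$, contrary to the hypothesis. \qed

\end{document}
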